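# Submodular Price Optimization from Itemized Receipts: Linearly Many Utility-Maximizing Customers Suffice

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pricing $n$ products by noisy submodular minimization takes $\Omega(n^2)$ observations of total profit, even for a small constant error. This paper asks what changes when the store reads each customer's receipt. Assume that the negative profit is submodular on the whole box of margins $[0,1]^n$, that each customer maximizes quasi-linear utility and buys at most one unit in total, and that any price in the box may be tried. Then $T$ receipts give regret $O((n\log 2T)^{1/5}T^{4/5})$, with no smoothness or concavity assumption. This is optimal up to the logarithm for $n\le T\le n^{8/3}$. If, in addition, the gain from a store-wide markdown is at most a constant times its size, $O(n/\varepsilon^6)$ receipts find an $\varepsilon$-optimal discount set in any distributive lattice. The quadratic barrier returns if receipts are replaced by noisy totals, if customers need not maximize utility, or if experiments are confined to two prices per product.

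## TECHNICAL FIELD

This paper concerns submodular function minimization under noise, and in particular the pricing of products that cannibalize one another's sales.

## BACKGROUND ART

Patent Literature 1 and Non Patent Literature (NPL) 1 minimize a submodular function $f:L\to[-1,1]$ on a distributive lattice $L\subseteq2^{[n]}$ from $T$ noisy values. In pricing, $X\in L$ is a set of discounted products and $-f(X)$ is the profit, which is supermodular for the substitute goods of NPL 4. The expected error achieved is $O(n^{3/2}/\sqrt T)$, and every method has worst-case error $\Omega(\min\{1,n/\sqrt T\})$. The lower bound persists with a constant number of queries to each submodular realization. NPL 2 and NPL 3 bound the regret under the same scalar feedback.

In online pricing, NPL 5 obtains regret $\tilde O(T^{2/3})$ for one product with arbitrary valuations. NPL 6 uses purchased bundles as gradients, but maximizes welfare and not profit. NPL 7 removes the dependence on $n$ for low-rank linear demand.

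## CITATION LIST

**Patent Literature**

1. S. Ito, US 12,271,837 B2, 2025.

**Non Patent Literature**

1. S. Ito, Submodular function minimization with noisy evaluation oracle, NeurIPS 2019.
2. E. Hazan and S. Kale, Online submodular minimization, JMLR 13, 2012.
3. A. A. Farzin, P. Braun and I. Shames, Bandit online submodular minimisation using zeroth-order oracles, arXiv:2611.22130.
4. S. Ito and R. Fujimaki, Large-scale price optimization via network flow, NIPS 2016.
5. R. Kleinberg and T. Leighton, The value of knowing a demand curve, FOCS 2003.
6. A. Roth, A. Slivkins, J. Ullman and Z. S. Wu, Multidimensional dynamic pricing for welfare maximization, arXiv:1607.05397.
7. J. Mueller, V. Syrgkanis and M. Taddy, Low-rank bandit methods for high-dimensional dynamic pricing, NeurIPS 2019.
8. J. A. Mirrlees, Optimal tax theory: a synthesis, J. Public Economics 6, 1976.
9. M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour, Reducing mechanism design to algorithm design via machine learning, JCSS 74, 2008.
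10. A. Flaxman, A. Kalai and H. B. McMahan, Online convex optimization in the bandit setting, SODA 2005.
11. F. Bach, Submodular functions: from discrete to continuous domains, Mathematical Programming 175, 2019.

## SUMMARY

### Technical Problem

In claim 2 of Patent Literature 1, the objective returns a payout for each product. The procedure and the error bounds, however, use only one number per query. How much is lost by discarding the itemization?

It is not obvious that anything is lost. A discount on product $j$ may take sales of order $1/n$ from a best seller. The best seller's line on a receipt has constant variance, so measuring that loss takes order $n^2$ customers.

### Solution to Problem

For utility-maximizing customers, smooth demand $q$ has symmetric cross-price effects. The profit $\Pi(p)=\langle p,q(p)\rangle$ therefore satisfies

$$\partial_j\Pi(p)=\frac{d}{ds}\big[s\,q_j(sp)\big]_{s=1}.$$

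Thus the effect of one price on all products can be read from the effect of all prices on one product. This identity is classical and underlies the Ramsey rule (NPL 8). We use it with the one-point smoothing of NPL 10, applied to the single variable $s$. Scaling prices down loses little profit, as in the rounding argument of NPL 9.

A gradient does not suffice, since $\Pi$ can have many local maxima. A subgradient of the Lovász extension, or of its continuous version in NPL 11, needs derivatives all along a chain. We sample a chain on which prices move at bounded speed. The variance of the resulting estimate telescopes to a difference of consumer surpluses, and so does not grow with $n$.

### Advantageous Effects

With submodularity on the price box and utility-maximizing customers, the number of customers needed for a fixed small error falls from at least quadratic in $n$ to nearly linear. The gain comes from the richer feedback and the wider experiments. The known bounds for scalar feedback are not themselves improved.

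## DESCRIPTION OF EMBODIMENTS

### First Example Embodiment

Both methods below repeat four steps.

- **S1.** Build a monotone chain of price vectors from the current policy. Pick a random point on it and apply a small random store-wide markdown.
- **S2.** Post these prices and read one receipt.
- **S3.** Weight each line of the receipt by a score of the markdown and by the speed of that product's price along the chain.
- **S4.** Update the policy with the weighted receipt.

### Second Example Embodiment

**⟨Problem Setting⟩**

A price vector is described by its margins over unit cost, $p\in[0,1]^n$. Posting $p$ produces a receipt $b\in\mathbb R^n_{\ge0}$ with $\|b\|_1\le1$. Given $p$, the receipt is independent of the past and has mean $q(p)$, where $q$ is an unknown Borel function. Put $\Pi(p)=\langle p,q(p)\rangle\in[0,1]$.

A method posts $p_1,\dots,p_T$ adaptively and then outputs $\hat p$. Its expected regret and error are

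$$R_T=T\sup\Pi-\mathbb E\sum_{t=1}^T\Pi(p_t),\qquad E_T=\sup\Pi-\mathbb E\,\Pi(\hat p).$$

**⟨Assumption 1⟩** The function $-\Pi$ is submodular on the box: $\Pi(p)+\Pi(p')\le\Pi(p\wedge p')+\Pi(p\vee p')$.

**⟨Assumption 2⟩** There is a function $U$ such that, for all $p,p'\in[0,1]^n$,

$$U(p')\ge U(p)-\langle q(p),p'-p\rangle.\tag{1}$$

Assumption 2 holds whenever each customer has a random valuation $v$, net of costs, and chooses a basket maximizing $v(b)-\langle p,b\rangle$. Then $U$ is the expected surplus, up to a constant. Demand may be discontinuous, and individual realizations need not be submodular.

By (1), $U$ is nonincreasing and 1-Lipschitz in $\ell_\infty$. For every Lipschitz path $c$,

$$(U\circ c)'=-\langle q(c),c'\rangle\quad\text{almost everywhere}.\tag{2}$$

Indeed, $u'\mapsto U(c(u'))+\langle q(c(u)),c(u')\rangle$ is minimized at $u'=u$. Adding (1) to its reverse at the points $p$ and $sp$ gives $\langle p,q(sp)\rangle\ge\langle p,q(p)\rangle$ for $0<s<1$. Hence

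$$\Pi(sp)\ge s\,\Pi(p).\tag{3}$$

**⟨Smoothing by a Store-Wide Markdown⟩**

Fix $h\in(0,1/2]$. Let $s\in[1-h,1]$ have density $k(s)=(2/h)\sin^2(\pi(1-s)/h)$. Let $\xi$ be independent of $s$ and uniform on $[0,1]^n$. Define

$$P(p)=s\big((1-h^2)p+h^2\xi\big),\qquad \varphi(p)=\mathbb E\,\Pi(P(p)),$$

$$a(s)=1+s\,k'(s)/k(s),\qquad w(s)=-(1-h^2)\,s\,a(s).$$

The perturbation $\xi$ only removes ties. Direct integration gives $\int (k')^2/k=4\pi^2/h^2$, so

$$\mathbb E\,w^2\le\mathbb E\,a^2\le2+8\pi^2/h^2\le81/h^2,\qquad\mathbb E|a|\le9/h.\tag{4}$$

**⟨Auxiliary Theorem 1⟩** Under Assumptions 1 and 2, the function $\varphi$ is supermodular, continuously differentiable and $(9/h)$-Lipschitz in $\ell_\infty$. Moreover,

$$\nabla\varphi(p)=\mathbb E\big[w(s)\,q(P(p))\big],\tag{5}$$

$$\Pi(p)-10h\le\varphi(p)\le\mathbb E\,\Pi(sp)+9h.\tag{6}$$

*Proof.* For fixed $s$ and $\xi$, the map $P$ preserves $\wedge$ and $\vee$. So $\varphi$ is supermodular.

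Put $\Phi(p)=\mathbb E\,\Pi(sp)$. Use (2) and integrate by parts, noting that $k$ vanishes at both endpoints:

$$\Phi(p)=-\int s\,k(s)\,\frac{d}{ds}U(sp)\,ds=\mathbb E[a(s)U(sp)].$$

By (4), $\Phi$ is $(9/h)$-Lipschitz. Since $\varphi(p)=\mathbb E_\xi\Phi((1-h^2)p+h^2\xi)$, the same holds for $\varphi$, and $|\varphi-\Phi|\le9h$. Inequality (3) gives $\Phi\ge\Pi-h$. This proves (6).

Next write

$$\varphi=\mathbb E[a(s)V_s],\qquad V_s(p)=\mathbb E_\xi U(P(p)).\tag{7}$$

By (1), the vector $-s(1-h^2)\mathbb E_\xi q(P(p))$ is a subgradient of $V_s$ at $p$. It is continuous in $p$, because it averages a bounded function over a moving cube. The subgradient inequalities at $p$ and at nearby points then show that it is the gradient of $V_s$. Differentiating (7) under the expectation, with dominating function $|a|$, gives (5) and the continuity of $\nabla\varphi$. ∎

**⟨Subgradient along a Chain⟩**

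For $\delta\in(0,1)$, a *$\delta$-chain* is a continuous piecewise linear map $\gamma:[0,1]\to[0,1]^n$ with $0\le\gamma_j'\le1/\delta$ for every $j$. Define

$$G_j(z)=\int_0^1\partial_j\varphi(\gamma(u))\,\gamma_j'(u)\,\mathbf 1[\gamma_j(u)<z]\,du.$$

To *sample* the chain, draw $u$ uniformly from $[0,1]$, post $P(\gamma(u))$, read the receipt $b$, and set

$$\hat g_j=w(s)\,b_j\,\gamma_j'(u),\qquad\hat G_j(z)=\hat g_j\,\mathbf 1[\gamma_j(u)<z].\tag{8}$$

**⟨Auxiliary Theorem 2⟩** Under Assumptions 1 and 2, every $\delta$-chain has the following properties.

(a) If $\gamma(0)\le p\le\gamma(1)$, then $\varphi(p)\le\varphi(\gamma(0))+\sum_jG_j(p_j)$. Equality holds when $p$ lies on the chain.

(b) $\mathbb E\,\hat G_j(z)=G_j(z)$ and $\mathbb E\|\hat g\|_2^2\le81/(\delta h^2)$.

*Proof.* Part (a) is the greedy inequality of NPL 11, and we give a direct argument. The path $c(u)=\gamma(u)\wedge p$ runs from $\gamma(0)$ to $p$, and $c_j'=\gamma_j'\mathbf 1[\gamma_j<p_j]$ almost everywhere. When $\gamma_j(u)<p_j$, the points $c(u)\le\gamma(u)$ have the same $j$-th coordinate. Supermodularity then gives $\partial_j\varphi(c(u))\le\partial_j\varphi(\gamma(u))$. Integrating $(\varphi\circ c)'$ proves the inequality. If $p=\gamma(u_0)$, then $c=\gamma$ before $u_0$ and all indicators vanish after $u_0$, so equality holds.

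In (b), unbiasedness follows from (5). Since $b_j\le1$ and $\gamma_j'\le1/\delta$,

$$\|\hat g\|_2^2\le(w^2/\delta)\,\langle b,\gamma'(u)\rangle.$$

Fix $s$ and $\xi$, and put $c=P\circ\gamma$. By (2) and the Lipschitz property of $U$,

$$\mathbb E\big[\langle b,\gamma'(u)\rangle\mid s,\xi\big]=\int_0^1\langle q(c),\gamma'\rangle\,du=\frac{U(c(0))-U(c(1))}{s(1-h^2)}\le1.$$

Now apply (4). ∎

**⟨Procedure of Optimization Method⟩**

Set

$$h=(n\log(2T)/T)^{1/5},\qquad\delta=h,\qquad\eta=h^4/3,\qquad K=\lceil h^{-2}\rceil.$$

If $h>1/2$, post arbitrary prices. Otherwise keep, for each product $j$, a distribution $\mu_j$ on $Z=\{0,1/K,\dots,1\}$, initially uniform. Each round proceeds as follows.

1. Let $\gamma_j$ be the quantile function of $(1-\delta)\mu_j+\delta\,\mathrm{Unif}[0,1]$. Its slopes are $0$ and $1/\delta$, so $\gamma$ is a $\delta$-chain from $\mathbf 0$ to $\mathbf 1$.
2. Sample $\gamma$ as in (8).
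3. Multiply $\mu_j(z)$ by $\exp(\eta\hat G_j(z))$ and renormalize.

The output is a uniformly random one of the $T$ posted vectors. A round takes $O(nK)$ arithmetic operations.

**⟨Effects⟩**

**⟨Theorem 1⟩** Under Assumptions 1 and 2, this procedure satisfies

$$R_T\le27\,(n\log2T)^{1/5}\,T^{4/5},\qquad E_T\le27\,(n\log(2T)/T)^{1/5}.$$

*Proof.* Since $E_T=R_T/T$, it suffices to show $R_T\le27hT$. This is trivial if $h>1/2$. Otherwise $K+1\le2T$.

Fix a comparator $p^*$, and choose $z^*\in Z^n$ within $h^2$ of it in $\ell_\infty$. Auxiliary Theorem 1 gives $\varphi(z^*)\ge\Pi(p^*)-19h$.

Given the past, the expected profit of a round is $\int_0^1\varphi(\gamma(u))\,du$. By the equality case of Auxiliary Theorem 2(a), it equals

$$(1-\delta)\Big(\varphi(\mathbf 0)+\sum_j\langle\mu_j,G_j\rangle\Big)+\delta\int_0^1\Big(\varphi(\mathbf 0)+\sum_jG_j(z)\Big)dz.$$

The last integrand is at least $\varphi(z\mathbf 1)\ge0$. Applying Auxiliary Theorem 2(a) to $z^*$, and using $\varphi\le1$, gives

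$$\varphi(z^*)-\int_0^1\varphi(\gamma(u))\,du\le\delta+(1-\delta)\sum_j\big(G_j(z_j^*)-\langle\mu_j,G_j\rangle\big).\tag{9}$$

In round $t$, the function $\hat G_{tj}$ takes only the values $0$ and $\hat g_{tj}$. Hoeffding's lemma gives

$$\log\langle\mu_{tj},e^{\eta\hat G_{tj}}\rangle\le\eta\langle\mu_{tj},\hat G_{tj}\rangle+\eta^2\hat g_{tj}^2/8.$$

Summed over $t$, the left side is at least $\eta\sum_t\hat G_{tj}(z_j^*)-\log(K+1)$. Therefore

$$\sum_t\big(\hat G_{tj}(z_j^*)-\langle\mu_{tj},\hat G_{tj}\rangle\big)\le\frac{\log(K+1)}\eta+\frac\eta8\sum_t\hat g_{tj}^2.$$

Sum over $j$, take expectations, and use (9) and Auxiliary Theorem 2(b):

$$R_T\le19hT+\delta T+\frac{n\log2T}\eta+\frac{81\eta T}{8\delta h^2}=\Big(19+1+3+\frac{27}8\Big)hT\le27hT.\qquad∎$$

### Third Example Embodiment

**⟨Problem Setting⟩**

We now require the output to be a discount set, as in Patent Literature 1. Product $j$ has a discounted margin $p_j^-$ and a regular margin $p_j^+>p_j^-$, both in $[0,1]$. Let $p^X$ be the price vector that discounts exactly $X$, and put $f(X)=-\Pi(p^X)$. Let $L\subseteq2^{[n]}$ be nonempty and closed under union and intersection. Experiments may use any price in the box.

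**⟨Assumption 3⟩** For some $\Lambda\ge0$, all $X\in L$ and all $s\in[1/2,1]$,

$$\Pi(sp^X)\le\Pi(p^X)+\Lambda(1-s).$$

Let $\tilde L$ be the convex hull of the indicator vectors $\chi_X$ with $X\in L$. For $x\in\tilde L$ and $u\in(0,1]$, the level set $H_x(u)=\{j:x_j\ge u\}$ belongs to $L$. To see this, write $x$ as a mixture of members of $L$. Then $H_x(u)$ is the union of the intersections of all subfamilies of weight at least $u$.

**⟨Procedure of Optimization Method⟩**

Set $h=(n/T)^{1/6}$, $\delta=h^2$ and $\eta=h^5/9$. If $h>1/2$, output any member of $L$. Otherwise start from any $x\in\tilde L$ and repeat the following steps.

1. Let $\gamma_j(u)$ equal $p_j^-$ for $u\le(1-\delta)x_j$ and $p_j^+$ for $u\ge(1-\delta)x_j+\delta$, and be linear in between.
2. Sample this $\delta$-chain as in (8).
3. Replace $x$ by the Euclidean projection of $x-\eta\hat g$ onto $\tilde L$.

Output $\hat X=H_{x_t}(u)$, with the round $t$ and the threshold $u\in(0,1]$ uniformly random. This is the projected descent of Patent Literature 1, driven by a different estimate.

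**⟨Effects⟩**

**⟨Theorem 2⟩** Under Assumptions 1, 2 and 3,

$$\mathbb E f(\hat X)-\min_{X\in L}f(X)\le(55+\Lambda)\,(n/T)^{1/6}.$$

*Proof.* Assume $h\le1/2$, since otherwise the bound is trivial. Fix a round and let $g=\mathbb E\hat g$, conditionally on the past. Then $g_j=G_j(p_j^+)$, $G_j(p_j^-)=0$ and $\sum_jg_j=\varphi(\gamma(1))-\varphi(\gamma(0))$. By Auxiliary Theorem 2(a),

$$\varphi(p^X)\le\varphi(\gamma(1))-\langle g,\chi_X\rangle\quad\text{for all }X.\tag{10}$$

Extend $\gamma$ by constants outside $[0,1]$, and put $\omega(u)=\mathbb E[\,|a(s)|\,V_s(\gamma(u))]$. Each $V_s$ is nonincreasing and 1-Lipschitz. So $\omega$ is nonincreasing and $\omega(0)-\omega(1)\le9/h$. By (7), also $\sum_j|\partial_j\varphi(\gamma)|\gamma_j'\le-\omega'$.

Integration by parts gives

$$\int_0^1\varphi(\gamma)\,du=\varphi(\gamma(1))-\sum_j\int_0^1u\,\partial_j\varphi(\gamma)\,\gamma_j'\,du.$$

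Wherever $\gamma_j'(u)\ne0$, we have $|u-x_j|\le\delta$. Hence this integral differs from $\varphi(\gamma(1))-\langle g,x\rangle$ by at most $9\delta/h$.

Both $\gamma(u)$ and $p^{H_x(u)}$ lie coordinatewise between $\gamma(u-\delta)$ and $\gamma(u+\delta)$. By (7) and the monotonicity of $V_s$, their $\varphi$-values differ by at most $\omega(u-\delta)-\omega(u+\delta)$. This integrates over $u\in[0,1]$ to at most $18\delta/h$. Combining these two estimates with (10), for a minimizer $X^*$,

$$\varphi(p^{X^*})-\int_0^1\varphi(p^{H_x(u)})\,du\le\langle g,x-\chi_{X^*}\rangle+27\delta/h.$$

Projection onto $\tilde L$ does not increase the distance to $\chi_{X^*}$. Expanding $\|x_t-\eta\hat g_t-\chi_{X^*}\|_2^2$ and telescoping gives

$$\frac1T\,\mathbb E\sum_t\langle g_t,x_t-\chi_{X^*}\rangle\le\frac n{2\eta T}+\frac{81\eta}{2\delta h^2}=9h.$$

Finally, (6) and Assumption 3 give $-10h\le\varphi(p^X)-\Pi(p^X)\le(9+\Lambda)h$ on $L$. The total error is at most $(27+9+19+\Lambda)h$. ∎

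### Comparative Example

**⟨A Market with Hidden Cannibalization⟩**

Let $n=m+1\ge2$, and number the products $0,1,\dots,m$. Product $0$ is a best seller. Fix $0<\kappa\le10^{-4}$, put $\lambda=100\kappa$, and let $\theta\in\{+,-\}^m$ be unknown.

A customer draws $j\in[m]$ uniformly and then draws a type from the table. Unlisted valuations equal $-1$. The customer buys one unit of a product of largest surplus, provided that surplus is nonnegative. Write $x=p_0$ and $y=p_j$.

| Probability | Valuations | Expected profit |
|---|---|---|
| $1/10$ | $v_0=2$ | $x$ |
| $1/10$ | $v_j=2$ | $y$ |
| $1/10$ | $v_0=3$, $v_j$ uniform on $[2,4]$ | $(x+y)/2-(x-y)^2/2$ |
| $9/16+\kappa$ | $v_j=1/4$ | $y\,\mathbf 1[y\le1/4]$ |
| $\kappa$ | marked customer, described below | $\sigma_{\theta_j}(x,y)$ |
| the rest, at least $1/10$ | none | $0$ |

For a marked customer, $v_j$ has the symmetric triangular density $\psi$ on $[1/2,3/4]$, with distribution function $\Psi$. Thus $\psi\le8$ and $\psi$ is 64-Lipschitz. Independently, $v_0$ is uniform on $[1,1+\lambda]$ if $\theta_j=+$, and on $[1-\lambda,1]$ if $\theta_j=-$. This customer buys product $0$ and product $j$ with respective probabilities

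$$A_\pm=\mathbb E\big[\mathbf 1[v_0\ge x]\,\Psi(y+v_0-x)\big],\qquad B_\pm=1-\mathbb E\,\Psi\big(y+(v_0-x)_+\big),$$

and $\sigma_\pm=xA_\pm+yB_\pm$. The sign $\theta_j$ determines whether a discount on $j$ diverts this customer from the best seller or wins a new sale.

The profit is $\Pi(p)=\frac1m\sum_j\pi_{\theta_j}(p_0,p_j)$, where

$$\pi_\pm=\frac1{10}\Big(\frac32(x+y)-\frac{(x-y)^2}2\Big)+\Big(\frac9{16}+\kappa\Big)y\,\mathbf 1[y\le1/4]+\kappa\sigma_\pm.$$

Call $y$ *wrong* for $+$ if $y\le1/4$, and *wrong* for $-$ if $y>1/4$. Put

$$N=\{y\ge3/4\}\cup\{y\le1/4,\ x\ge7/8\}.$$

**⟨Auxiliary Theorem 3⟩** This market satisfies Assumptions 1 and 2. It satisfies Assumption 3 with $\Lambda=0$ for the menu $\{1/4,1\}^n$. In addition:

(a) The function $\pi_+$ is maximized at $(1,1)$, and $\pi_-$ at $(1,1/4)$. The gap $\Delta_\pm=\max\pi_\pm-\pi_\pm$ is at least $\kappa/2$ when $y$ is wrong, and at least $1/300$ outside $N$.

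(b) Everywhere, $|B_+-B_-|\le8\lambda$. On $N$ and on $\{1/4,1\}^2$, $B_+=B_-$.

*Proof.* Assumption 2 holds by construction.

We have $0\le A,B\le1$ and $|\partial_yA|,|\partial_yB|\le8$. As functions of $x$, the quantities $A$, $B$, $\partial_yA$ and $\partial_yB$ have Lipschitz constants at most $1/\lambda+8$, $8$, $8/\lambda+64$ and $64$, respectively. Since $\lambda\le1/100$, it follows that:

- $|\partial_y\sigma|\le17$;
- $\sigma$ is Lipschitz in $x$ with constant $1/\lambda+17\le2/\lambda$;
- $\partial_y\sigma$ is Lipschitz in $x$ with constant $8/\lambda+144\le10/\lambda$.

The first term of $\pi_\pm$ has mixed derivative $1/10=10\kappa/\lambda$, and the second term depends only on $y$. Hence $\pi_\pm$ is supermodular, which proves Assumption 1.

The same bounds show that $\pi_\pm$ increases in $x$ at rate at least $1/20-2\kappa/\lambda=3/100$. It increases in $y$ on each of $[0,1/4]$ and $(1/4,1]$, at rate at least $1/10$ when $x=1$. Scaling a menu price by $s\in[1/2,1]$ keeps it in the same interval, so Assumption 3 holds with $\Lambda=0$.

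Direct evaluation gives

$$\pi_\pm(1,\tfrac14)=\tfrac3{10}+\tfrac\kappa2,\qquad\pi_+(1,1)=\tfrac3{10}+\kappa,\qquad\pi_-(1,1)=\tfrac3{10}.$$

Together with the monotonicity just shown, this yields

$$\Delta_\pm\ge\tfrac\kappa2\mathbf 1[y\text{ wrong}]+\tfrac3{100}(1-x)+\tfrac1{10}(1-y)\mathbf 1[y>\tfrac14].$$

Outside $N$, either $x<7/8$ or $1/4<y<3/4$. This proves (a).

The two laws of $v_0$ differ by a shift of $\lambda$, so $|B_+-B_-|\le8\lambda$. Both probabilities are $0$ when $y\ge3/4$ and at $(1/4,1/4)$. Both are $1$ when $y\le1/4$ and $x\ge7/8$. This proves (b). ∎

**⟨Auxiliary Theorem 4⟩** Let $R$ and $E$ be the regret and error of any method in this market, averaged over uniform $\theta$. Put $C=2\cdot10^9$. If

$$80\kappa^2T\le m^2\qquad\text{and}\qquad C\kappa^4R\le m/4,$$

then $R\ge\kappa T/8$ and $E\ge\kappa/8$.

*Proof.* We use Assouad's method. Flipping $\theta_j$ changes only three outcome probabilities.

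- The probability of buying $j$ is at least $1/(10m)$. It changes by at most $8\lambda\kappa/m$, and does not change when $(p_0,p_j)\in N$.
- The probabilities of buying $0$ and of buying nothing are at least $1/10$. Each changes by at most $\kappa/m$.

The Kullback–Leibler divergence is at most the $\chi^2$ divergence. For one receipt it is therefore at most

$$\frac{6.4\cdot10^6\,\kappa^4}m\,\mathbf 1[(p_0,p_j)\notin N]+\frac{20\kappa^2}{m^2}.\tag{11}$$

All the functions $\pi_{\theta_j}$ are maximized at $x=1$. So the regret of a round equals $\frac1m\sum_j\Delta_{\theta_j}(p_0,p_j)$. By Auxiliary Theorem 3(a), the indicator in (11) is at most $300\Delta_{\theta_j}$.

Let $D$ be the divergence between the laws of the whole interaction before and after flipping $\theta_j$, averaged over $\theta$ and $j$. The chain rule gives

$$D\le C\kappa^4R/m+20\kappa^2T/m^2\le1/2.$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{D/2}\le1/2$. Every guess of $\theta_j$ therefore errs with average probability at least $1/4$.

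Apply this to the guess "$+$ if and only if $p_j>1/4$", first for a uniformly random posted vector and then for $\hat p$. Each wrong coordinate costs at least $\kappa/(2m)$, which gives both conclusions. ∎

**⟨Effects⟩**

**⟨Theorem 3⟩** There is an absolute constant $c>0$ such that the following hold for all $n\ge2$ and every method using receipts. Worst cases are taken over markets satisfying Assumptions 1 and 2.

(i) The worst-case regret is at least $c\min\{T,\ n^{1/5}T^{4/5},\ n\sqrt T\}$. For $n\le T\le n^{8/3}$, this equals $c\,n^{1/5}T^{4/5}$.

(ii) The worst-case error is at least $c\min\{1,\ (n/T)^{1/4},\ n/\sqrt T\}$. This also holds for the problem of Theorem 2, with $L=2^{[n]}$ and $\Lambda=0$.

(iii) Let $n^{-1/3}\le\varepsilon\le10^{-5}$. A method with any fixed horizon and worst-case error at most $\varepsilon$ has worst-case regret at least $cn/\varepsilon^4$.

*Proof.* For (i), take $\kappa=10^{-4}\min\{1,(m/T)^{1/5},m/\sqrt T\}$. If $R<\kappa T/8$, both hypotheses of Auxiliary Theorem 4 hold, and its conclusion is a contradiction.

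For (ii), take $\kappa=10^{-4}\min\{1,(m/T)^{1/4},m/\sqrt T\}$. Both hypotheses hold because $R\le T$. The optimal prices lie on the menu, so the bound also applies to the problem of Theorem 2.

For (iii), take $\kappa=9\varepsilon$ and $T_0=\lfloor m/(80\kappa^5)\rfloor$. Since $m\kappa^3\ge1$, the first hypothesis holds for every horizon up to $T_0$. If $T\le T_0$, then $E<\kappa/8$ forces $R>m/(4C\kappa^4)$. If $T>T_0$, apply Auxiliary Theorem 4 to the first $T_0$ rounds. Their regret either exceeds $m/(4C\kappa^4)$ or is at least $\kappa T_0/8\ge m/(1280\kappa^4)$. Later rounds add nonnegative regret. ∎

Theorem 1 reaches error $\varepsilon$ with $T=O(n\varepsilon^{-5}\log(n/\varepsilon))$ and regret at most $\varepsilon T$. In the range of (iii), the profit that must be forgone to learn $\varepsilon$-optimal prices is therefore $\tilde\Theta(n/\varepsilon^4)$.

**⟨Theorem 4⟩** Let $n\ge2$, and keep Assumptions 1 and 3, with $L=2^{[n]}$, the menu $\{1/4,1\}^n$ and $\Lambda=0$. In each of the following cases, every method has worst-case error $\Omega(\min\{1,n/\sqrt T\})$ and worst-case regret $\Omega(\min\{T,n\sqrt T\})$.

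(a) Assumption 2 holds, but each receipt is replaced by a $\pm1$-valued observation with mean $-\Pi(p)$.

(b) Receipts are observed, but Assumption 2 is dropped.

(c) Receipts are observed and Assumption 2 holds, but only menu prices may be posted.

*Proof.* It suffices to bound the divergence of one observation by $20\kappa^2/m^2$. The proof of Auxiliary Theorem 4 then applies without its second hypothesis, and we take $\kappa=10^{-4}\min\{1,m/\sqrt T\}$.

In (a), $\Pi\le9/10$, so the two outcomes have probabilities at least $1/20$ and $1/2$. Flipping $\theta_j$ changes each by at most $\kappa/(2m)$. The divergence is at most $22\kappa^2/(4m^2)$.

In (b), let a marked customer buy $0$ with probability $A_{\theta_j}$ and $j$ with probability $B_+$. This is a valid distribution because $A_-\le A_+$. The estimates in the proof of Auxiliary Theorem 3 were termwise, and the values at $(1,1)$ and $(1,1/4)$ are unchanged. So Assumptions 1 and 3 and the gap bounds remain true. The sales of $j$ no longer depend on $\theta_j$, so the first term of (11) disappears.

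In (c), that term disappears by Auxiliary Theorem 3(b). ∎

### Other Example Embodiments

The proof of Theorem 1 uses the assumptions one round at a time. Its regret bound therefore also holds against the best fixed price vector for any sequence of demand functions chosen in advance, provided each satisfies Assumptions 1 and 2.

The results have the following limits.

- Assumption 1 concerns the whole box, and is stronger than submodularity on $L$ alone.
- Theorem 4(a) concerns a noisy total, as in Patent Literature 1. An exact payment can reveal the product bought and act as a receipt.
- The minimax regret for $T>n^{8/3}$ is not determined.
- The exponent of the final error is not determined. For $n\le T\le n^3$, the lower bound has order $(n/T)^{1/4}$. The upper bounds have exponent $1/5$ for free prices and $1/6$ for discount sets.

## What is claimed is:

1. Under Assumptions 1 and 2, with receipts and experiments anywhere in the price box, the minimax regret is $\tilde\Theta(n^{1/5}T^{4/5})$ for $2\le n\le T\le n^{8/3}$.
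2. In the setting of claim 1, but with any horizon, the least worst-case regret of a method with error at most $\varepsilon$ is $\tilde\Theta(n/\varepsilon^4)$ for $n^{-1/3}\le\varepsilon\le10^{-5}$.
3. Under Assumptions 1–3 with bounded $\Lambda$, and with experiments anywhere in the box, $O(n/\varepsilon^6)$ receipts find a discount set with expected error at most $\varepsilon$ in any distributive lattice.
4. For a sufficiently small constant error, $\Omega(n^2)$ observations are necessary in the worst case once any one of receipts, utility maximization or off-menu experiments is removed, in the sense of Theorem 4.
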